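# Reduction of Linear Programming to Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programs are known to reduce to $l^\infty$ and $l^1$ approximation from a subspace built out of the given program. We show that spaces of polynomials suffice. Every rational linear program reduces in logarithmic space to fitting a polynomial in one variable, at nodes that depend only on the length of the input. The fit may be a real Chebyshev fit by $T_1,\dots,T_d$, a complex Chebyshev fit, or a least-absolute-deviation fit. In two variables we give a direct reduction that preserves the whole set of solutions. It takes a symmetric $n\times n$ game to a Chebyshev problem with $(n+1)(n+2)$ nodes, and this order of size is best possible.

**Key words** Linear programming, Chebyshev approximation, polynomial approximation, least absolute deviations, P-completeness.

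&nbsp;

Vaserstein (2006a) reduced linear programming to Chebyshev approximation. The approximating subspace in that reduction is as general as the program itself. Here we show that one can always approximate by polynomials. Two variables suffice to preserve the set of solutions, and one variable suffices to obtain an answer.

We begin with the definitions.

Let $z_1,\dots,z_J$ be distinct points, called *nodes*, let $y_1,\dots,y_J$ be given *values*, and let $P$ be a finite-dimensional space of functions. The *Chebyshev*, or $l^\infty$, *approximation problem* is
$$\max_j|p(z_j)-y_j|\to\min,\qquad p\in P, \tag{1}$$
and the $l^1$ *approximation problem* is
$$\sum_j|p(z_j)-y_j|\to\min,\qquad p\in P. \tag{2}$$

The *Chebyshev polynomials* are defined by $T_k(\cos\theta)=\cos k\theta$. By $P_{d,e}$ we denote the real polynomials $p(s,t)$ of degree at most $d$ in $s$ and at most $e$ in $t$. We write $\|x\|=\max|x_i|$ and $a_-=\max(0,-a)$.

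In a game of value zero with an $m\times n$ payoff matrix $M$, the *optimal strategies* of the column player form the polytope
$$S=\Big\{x:\ Mx\le0,\ x\ge0,\ \sum x_j=1\Big\}. \tag{3}$$
This covers all *symmetric* games, those with $M=-M^T$.

The known reductions are as follows. Vaserstein (2006a) passed from a symmetric $n\times n$ game to a Chebyshev problem with $2n+2$ affine functions of $n$ variables. Vaserstein (2006b) treated arbitrary games and the $l^1$ norm; for $l^1$ see also Bloomfield and Steiger (1983).

The step from a linear program to a game needs care in degenerate cases (Vaserstein, 2006b; Adler, 2013; Brooks and Reny, 2023; von Stengel, 2024). Its latest form is due to Adler and von Stengel (2026, Theorem 4 and Section 7). For a program with $m$ inequalities in $n$ nonnegative variables, they give an $(m+n+2)\times(m+n+1)$ game of value zero. Every point of (3) for this game yields either optimal primal and dual solutions or a Farkas certificate. The game involves a bound on basic solutions, which always exists and is explicit for rational data.

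All these reductions copy the matrix of the program into the new problem. So they say nothing about the classical case where $P$ consists of polynomials in one or two variables.

Since linear programs can be solved in polynomial time, a reduction for rational data must use smaller resources to be meaningful. Adler and von Stengel require it to be in the parallel class NC. We use logarithmic space, which implies this.

Fix a polynomial time algorithm that returns, for any rational linear program, an optimal solution or a certificate of infeasibility or unboundedness (Khachiyan, 1979; Schrijver, 1986). Pad its output to a length depending only on the length $L$ of the input, and read it as the binary expansion of an integer $Z$. We call $Z$ the *answer* to the program.

**Theorem 1.** *Consider any one of the following problems in one variable:*

*(a) problem (1), where $P$ is the real span of $T_1,\dots,T_d$;*

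*(b) problem (1), where $P$ consists of all complex polynomials of degree at most $d$;*

*(c) problem (2), where $P$ consists of all real polynomials of degree at most $d$.*

*Given a rational linear program, one can compute in logarithmic space a degree $d$, at most $3d+4$ rational nodes in $[-1,1]$, and values at these nodes, such that every optimal polynomial $p$ satisfies*
$$|\operatorname{Re}p(0)-Z|<1/2 .$$
*The values are rational in (a) and (c), and have rational real and imaginary parts in (b). The degree and the nodes depend only on $L$, and $d$ is bounded by a polynomial in $L$.*

So the program enters only through the function being approximated, and its answer is obtained by rounding one number.

**Theorem 2.** *Let $M$ be a real $m\times n$ matrix for which the polytope (3) is nonempty. Let $N=n$ or $N=(m+1)(n+1)$. There is a problem (1) with $P=P_{m+1,N-1}$ and $(m+2)(N+1)$ nodes in the plane whose optimal solutions correspond bijectively to the points of $S$. The correspondence is $x_j=c_j\,p(0,j)$, with nonzero rational constants $c_j$.*

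*For $N=n$, the construction uses polynomially many arithmetic operations and comparisons, together with the roots of $n$ real-rooted polynomials of degree $m+1$. For $N=(m+1)(n+1)$, no root finding is needed, so a rational $M$ gives rational nodes and values.*

In particular, every nonempty polytope is affinely isomorphic to a set of best approximations by polynomials in two variables. This is in the spirit of the theorem of De Loera and Onn (2006) on transportation polytopes. That such best approximations need not be unique is classical; see Roshchina, Sukhorukova and Ugon (2019).

For symmetric games, the degrees and the number of nodes in the case $N=n$ are optimal up to constant factors.

**Theorem 3.** *For every $k\ge6$ there is a symmetric game of order $3k+3$ with the following property. If its set of optimal strategies is affinely isomorphic to the set of optimal solutions of a problem (1) with $P=P_{d,e}$ and real data, then $d,e\ge k/2-3$ and there are at least $(k/2-2)^2$ nodes.*

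&nbsp;

**Proof of Theorem 1.** We first express $Z$ by nested absolute values. Then we store the intermediate results in the coefficients of a polynomial. Finally we make each of the three approximation problems select this polynomial.

Call the map $X\mapsto|X-w|$ the *fold at $w$*. The first lemma is a version, with many output bits, of the P-completeness of list scheduling on two machines (Helmbold and Mayr, 1987). Storing the wires of a circuit in the digits of one number is also the method of Karloff and Ruzzo (1989). We prove the version we need.

**Lemma 1.** *One can compute in logarithmic space a positive multiple $n$ of $4$, depending only on $L$, and rational numbers $w_0,\dots,w_{n-1}\in[0,2^n]$, such that the recursion*
$$x_n^*=0,\qquad x_k^*=|x_{k+1}^*-w_k|\quad(k=n-1,\dots,0) \tag{4}$$
*gives $x_0^*=Z$.*

*Proof.* Let $Z$ have $\ell$ bits. These bits are computed from the input bits and their negations by a circuit of AND and OR gates, each with two incoming wires. The circuit depends only on $L$. It can be constructed in logarithmic space, with its gates $1,\dots,m$ in topological order (Ladner, 1975; Goldschlager, 1977).

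Give each wire entering gate $i$ the weight $B_i=2^\ell16^{m+1-i}$, and give the output positions the weights $1,2,\dots,2^{\ell-1}$. The *load* of an input or a gate is the total weight of its outgoing wires and of the output positions it supplies.

Let $X_1$ be the sum of the loads of the true inputs. To get $X_{i+1}$ from $X_i$, subtract the weights of the true wires entering gate $i$, and add the load of gate $i$ if that gate is true. Then $X_{m+1}=Z$.

Fix $i$, put $B=B_i$, and let $D$ be the load of gate $i$. We have $X_i=vB+u$, where $v\in\{0,1,2\}$ is the number of true wires entering the gate and $u\ge0$. Each wire into a later gate and each output position is counted at most once in $u+D$. Hence
$$u+D\le 2B/15+B/16<B/4 .$$
We must send $X_i$ to $u+D$ if the gate is true, and to $u$ otherwise.

Let $a\in\{1,2\}$, and let $u,g\ge0$ with $u+g\le B/4$. Consider the successive folds at
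$$\theta=(a-\tfrac14)B,\qquad \theta'=(B-g)/2,\qquad \theta-\theta'.$$
If $X=vB+u$ with $0\le v\le a-1$, then $\theta-X\ge B/2\ge\theta'$, and the folds act by
$$X\mapsto\theta-X\mapsto\theta-\theta'-X\mapsto X.$$
If $v=a$, they act by
$$aB+u\mapsto B/4+u\mapsto B/4-g/2-u\mapsto(a-1)B+u+g.$$
So an AND gate is handled by the triple with $(a,g)=(2,D)$ followed by the triple with $(a,g)=(1,0)$. For an OR gate we use $(2,0)$ and then $(1,D)$. These fold points depend only on the circuit.

One more fold, placed first, sends $0$ to $X_1$. We have $6m+1$ fold points, all in $[0,3B_1]$. Append folds at $0$ until their number $n$ is a multiple of $4$ and at least $\ell+6m+2$. Numbering the fold points backwards gives (4). ∎

Put $x^*=(x_0^*,\dots,x_{n-1}^*)$. By (4), $\|x^*\|\le2^n$. For $x=(x_0,\dots,x_{n-1})\in\mathbb R^n$ we always set $x_n=0$. For $0\le k<n$ and $\epsilon=\pm1$, put
$$g_{k\epsilon}(x)=x_k+\epsilon(x_{k+1}-w_k),\qquad \lambda(x)=\sum_{k=0}^{n-1}2^kx_k .$$
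We shall see that $x^*$ minimizes $\lambda$ subject to all $g_{k\epsilon}\ge0$. Forcing a computation by two-variable inequalities and a suitably weighted objective is a known device; see Lueker, Megiddo and Ramachandran (1990).

Now we realize each $g_{k\epsilon}$, up to a small error, by a single value of a polynomial. As in the Newton polygon method, we scale the coefficients so that two monomials dominate at each node. Let
$$R=2^{5n},\qquad \rho_k=R^{k-n},\qquad q_x(t)=\sum_{j=0}^{n-1}x_jR^{\,nj-j(j-1)/2}\,t^j .$$
Then $q_x$ runs over all real polynomials of degree less than $n$, and $q_x(0)=x_0$. Define
$$G_{k\epsilon}(x)=\epsilon^kR^{-k(k+1)/2}q_x(\epsilon\rho_k)-\epsilon w_k
=\sum_{j=0}^{n-1}\epsilon^{j-k}R^{-(j-k)(j-k-1)/2}x_j-\epsilon w_k .$$
The exponent of $R$ in the last sum is $0$ for $j=k,k+1$ and at most $-1$ otherwise. Therefore
$$|G_{k\epsilon}(x)-g_{k\epsilon}(x)|\le n\|x\|/R. \tag{5}$$
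Put
$$\Psi(x)=\lambda(x)+2^n\sum_{k,\epsilon}G_{k\epsilon}(x)_- .$$

**Lemma 2.** *There is $\hat x\ge0$ with $\|\hat x\|\le2^{n+1}$ and all $G_{k\epsilon}(\hat x)\ge1/R$, such that for every $x\in\mathbb R^n$*
$$\|x-x^*\|\le2\big(\Psi(x)-\lambda(\hat x)\big)+1/4. \tag{6}$$

*Proof.* Let $e_k=x_k-|x_{k+1}-w_k|=\min_\epsilon g_{k\epsilon}(x)$. Folds do not increase distances, so
$$x_k-x_k^*=e_k+\theta_k(x_{k+1}-x_{k+1}^*)\quad\text{with }|\theta_k|\le1 .$$
It follows that $\|x-x^*\|\le\sum|e_k|$ and that $\lambda(x-x^*)=\sum\mu_ke_k$, where $\mu_0=1$ and $\mu_{k+1}=2^{k+1}+\theta_k\mu_k$. By induction, $1\le\mu_k\le2^{k+1}-1$. So $|e_k|\le\mu_ke_k+2^n(e_k)_-$, and
$$\|x-x^*\|\le\lambda(x-x^*)+2^n\sum_{k,\epsilon}g_{k\epsilon}(x)_- . \tag{7}$$

Let $\delta=n2^{n+1}/R$, and define $\hat x$ by $\hat x_k=|\hat x_{k+1}-w_k|+2\delta$. Then $\|\hat x-x^*\|\le2n\delta$. Hence $\|\hat x\|\le2^{n+1}$ and $\lambda(\hat x-x^*)\le2^{n+1}n\delta$. By (5), $G_{k\epsilon}(\hat x)\ge2\delta-\delta\ge1/R$.

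From (5) and (7) we get
$$\|x-x^*\|\le\Psi(x)-\lambda(\hat x)+2^{n+1}n\delta+n\delta\|x\| .$$
Here $\|x\|\le2^n+\|x-x^*\|$. Since $n\ge4$, we have $n\delta\le1/2$ and $3\cdot2^nn\delta=6n^2/8^n<1/8$. This gives (6). ∎

The points $x^*$ and $\hat x$ are used only in the analysis. The reduction does not compute them.

We need one small parameter $\eta$. For the rest of this proof, $O(A)$ denotes a quantity of absolute value at most $2^{n^c}A$, where $c$ is an absolute constant independent of $\eta$. We take $\eta=2^{-n^C}$, with a fixed integer $C$ that is large compared with the finitely many constants $c$ that occur. We put $K=\eta^{-3}$. Since $\|x\|\le2^n+\|x-x^*\|$, inequality (6) shows that
$$\Psi(x)\le\lambda(\hat x)+O\big(\eta(1+\|x\|)\big)\quad\text{implies}\quad\|x-x^*\|\le1/3. \tag{8}$$

We shall interpolate only on sets of at most $3n$ points of $[-1,1]$ with mutual distances at least $R^{-n}$. Their Lagrange polynomials have coefficients $O(1)$. In particular, a linear form in $x$ with coefficients $O(1)$ is a combination, with coefficients $O(1)$, of the values of $q_x$ at any $n$ such points.

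The next lemma shows how a Chebyshev problem can supply the objective $\lambda$. We use auxiliary variables $r_i$ whose weighted mean is zero. When they are averaged out, what remains to be minimized is $\eta\lambda$.

**Lemma 3.** *Let $\kappa_i\ge2^{-n}$ be numbers with sum $1$, and let $V=\{r:\sum\kappa_ir_i=0\}$. Let $\lambda_i$ be linear forms with coefficients $O(1)$ such that $\sum\kappa_i\lambda_i=\lambda$. Suppose that $(x,r)\in\mathbb R^n\times V$ are real linear coordinates on $P$, and that $p(t)=O(\|x\|+\|r\|)$ on $[-1,1]$.*

*Suppose that each node $t\in[-1,1]$ is given numbers $\sigma$ and $b$ with $|\sigma|=1$ and $b=O(1)$, and that the functions $\operatorname{Re}(\sigma p(t)+b)$, one for each node, are*
$$F_i=r_i+\eta\lambda_i(x)+O(\eta^2\|x\|+\eta\|r\|)\qquad\text{for all }i, \tag{9}$$
$$F_{k\epsilon}=-\alpha_kG_{k\epsilon}(x)+O(\|r\|)\qquad\text{for all }k,\epsilon, \tag{10}$$
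*where $\alpha_k\ge1/2$. Assign to each node the value $y=-(K+b)/\sigma$. Then every optimal solution of (1) has $\|x-x^*\|\le1/3$ and $\|r\|=O(\eta)$.*

*Proof.* Let $H(x,r)$ be the maximum of the functions (9) and (10). Define $\hat r\in V$ by $\hat r_i=\eta(\lambda(\hat x)-\lambda_i(\hat x))$. At $(\hat x,\hat r)$ we have $F_i=\eta\lambda(\hat x)+O(\eta^2)$ and $F_{k\epsilon}\le-1/(2R)+O(\eta)<0$. As $\lambda(\hat x)\ge0$, it follows that $H(\hat x,\hat r)\le\eta\lambda(\hat x)+O(\eta^2)$.

At a node, $|p(t)-y|=|K+\zeta|$ with $\zeta=\sigma p(t)+b$. For every complex $\zeta$,
$$K+\operatorname{Re}\zeta\le|K+\zeta|\le K+\operatorname{Re}\zeta+|\zeta|^2/(2K).$$
So the objective in (1) is everywhere at least $K+H$. At $(\hat x,\hat r)$, where $\zeta=O(1)$, it is at most $K+H+\eta^2$. Hence every optimal $(x,r)$ satisfies
$$H(x,r)\le\eta\lambda(\hat x)+O(\eta^2). \tag{11}$$

Put $\nu=1+\|x\|$. By (9) and (11), $\max r_i\le O(\eta\nu+\eta\|r\|)$. On $V$ we have $\|r\|\le2^n\max r_i$. Therefore $\|r\|=O(\eta\nu)$.

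Averaging (9) with the weights $\kappa_i$ and using (11), we now get $\lambda(x)\le\lambda(\hat x)+O(\eta\nu)$. By (10) and (11), $G_{k\epsilon}(x)_-=O(\eta\nu)$. So (8) applies and gives $\|x-x^*\|\le1/3$. Then $\nu=O(1)$ and $\|r\|=O(\eta)$. ∎

*Problem (a).* Let $d=2n-1$, and let $\tau_i=\cos((2i-1)\pi/(2n))$, $1\le i\le n$, be the roots of $T_n$. They are at distance at least $n^{-2}$ from each other and from $0,\pm1$. Also $|T_n'(\tau_i)|\ge n$.

We have $\sum_iT_k(\tau_i)=0$ for $1\le k\le2n-1$. So $P$ consists exactly of the polynomials of degree less than $2n$ with $\sum p(\tau_i)=0$. Divide with remainder:
$$p=T_nq_x+\phi,\qquad \deg\phi<n,\qquad r_i=\phi(\tau_i).$$
This gives coordinates as in Lemma 3, with $\kappa_i=1/n$.

Write $\lambda(x)=\sum\kappa_i\beta_iq_x(\tau_i)$ with $\beta_i=O(1)$, and put $\lambda_i(x)=\beta_iq_x(\tau_i)$. Choose a rational node $t_i$ within $\eta^2$ of
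$$\tau_i+\eta\beta_i/T_n'(\tau_i), \tag{12}$$
and give it $\sigma=1$, $b=0$. Since $T_n(\tau_i)=0$, Taylor's formula gives
$$p(t_i)=r_i+\eta\beta_iq_x(\tau_i)+O(\eta^2\|x\|+\eta\|r\|),$$
which is (9).

The other nodes are the $2n$ points $\epsilon\rho_k$, with
$$\sigma=-\epsilon^k,\qquad b=\epsilon\alpha_kw_k, \tag{13}$$
where $\alpha_k=T_n(\rho_k)R^{k(k+1)/2}$. As $4$ divides $n$, the polynomial $T_n$ is even and $T_n(0)=1$. So (10) holds. Also $\alpha_k\ge1/2$, because $\rho_k\le1/R$ and $|T_n'|\le n^2$ on $[-1,1]$.

The $3n$ nodes are distinct and lie in $[-1,1]$. By Lemma 3, every optimal $p$ has $p(0)=x_0+O(\eta)$ and $|x_0-Z|\le1/3$.

*Problem (b).* Let $d=n-1$ and $t_i=i/(n+1)$ for $1\le i\le n+1$. Write
$$p=q_x+\sqrt{-1}\,\phi,\qquad r_i=(-1)^i\phi(t_i),$$
where $\phi$ is a real polynomial of degree less than $n$. The only relation among the values $\phi(t_i)$ is the vanishing of their $n$-th difference. So we have coordinates as in Lemma 3, with $\kappa_i=2^{-n}\binom n{i-1}$.

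Again write $\lambda(x)=\sum\kappa_i\beta_iq_x(t_i)$, with $\beta_{n+1}=0$ and rational $\beta_i=O(1)$. Put $\lambda_i(x)=\beta_iq_x(t_i)$ and $\theta_i=\eta\beta_i/2$. Give the node $t_i$ the numbers $b=0$ and
$$\sigma=\frac{2\theta_i-(-1)^i(1-\theta_i^2)\sqrt{-1}}{1+\theta_i^2}.$$
Then $|\sigma|=1$, and
$$\operatorname{Re}(\sigma p(t_i))=\frac{\eta\lambda_i(x)+(1-\theta_i^2)r_i}{1+\theta_i^2}$$
has the form (9). At the nodes $\epsilon\rho_k$, use (13) with $\alpha_k=R^{k(k+1)/2}$. Then (10) holds with no error term.

There are $3n+1=3d+4$ nodes. By Lemma 3, for every optimal $p$ the number $\operatorname{Re}p(0)=x_0$ is within $1/3$ of $Z$.

*Problem (c).* We first build a weighted problem. Since $a_-=(|a|-a)/2$, we can write
$$\Psi(x)=2^{n-1}\sum_{k,\epsilon}|G_{k\epsilon}(x)|+\sum_{i=1}^n\beta_i\,q_x\Big(\frac i{n+1}\Big)+\text{const},$$
where the rational numbers $\beta_i=O(1)$ depend only on $n$. Drop the constant and the terms with $\beta_i=0$. Replace each remaining term $A$ of the second sum by $|A+K|$. The result has the form
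$$\Phi(x)=\sum_{j=1}^J|v_jq_x(s_j)-b_j|,\qquad J\le3n.$$
The $s_j$ are distinct nonzero points of $(-1,1)$, and the $v_j=O(1)$ are nonzero. Both depend only on $n$. We have $|A+K|\ge A+K$, with equality at $\hat x$, and $\Psi(\hat x)=\lambda(\hat x)$. Hence
$$\Phi(x)-\Phi(\hat x)\ge\Psi(x)-\lambda(\hat x). \tag{14}$$

Now we remove the weights $v_j$ by splitting each node into three. Put
$$\Omega(t)=\prod_{j=1}^J(1-t/s_j),\qquad \gamma_j=v_j/\Omega'(s_j)=O(1).$$
Take the $3J$ distinct nodes $s_j$ and $s_j\pm\eta\gamma_j$, with the values $0$ and $\pm\eta b_j$ respectively. Let $d=n+J-1$, and write
$$p=\Omega q_x+\phi,\qquad\deg\phi<J,\qquad r_j=\phi(s_j).$$
The residual at $s_j$ is $r_j$. By Taylor's formula, the residuals at its two neighbors are
$$r_j\pm\eta\big(v_jq_x(s_j)-b_j\big)+O(\eta^2\|x\|+\eta\|r\|).$$

Since $|a+b|+|a-b|\ge2|b|$, the objective in (2) is at least $\|r\|/2+2\eta\Phi(x)-O(\eta^2\|x\|)$. At $(\hat x,0)$ it equals $2\eta\Phi(\hat x)+O(\eta^2)$. By (14), every optimal solution therefore satisfies
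$$\|r\|/2+2\eta\big(\Psi(x)-\lambda(\hat x)\big)\le O\big(\eta^2(1+\|x\|)\big).$$
So (8) gives $\|x-x^*\|\le1/3$. By (6), $\Psi(x)-\lambda(\hat x)\ge-1/8$, and hence $\|r\|=O(\eta)$. As $\Omega(0)=1$, we again have $p(0)=x_0+O(\eta)$ and $|x_0-Z|\le1/3$.

It remains to check the cost. Sums and products of polynomially many integers, and integer quotients, are computable in logarithmic space (Hesse, Allender and Barrington, 2002). The same follows for products of polynomials in one variable, by substituting a large power of $2$ for the variable. With Lagrange's formula, all our data except (12) are obtained by a bounded number of rounds of such operations, on numbers of polynomial length.

The expression (12) is a rational function of $\tau_1,\dots,\tau_n$ of the same kind. Its denominators are products of differences of the $\tau_i$, so its partial derivatives near that point are $O(1)$. It is thus enough to know the $\tau_i$ within $\eta^3$. Polynomially many terms of geometrically convergent series for $\pi$ and the cosine give this accuracy.

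In all three cases the degree and the nodes depend only on $n$. Theorem 1 is proved. ∎

&nbsp;

**Proof of Theorem 2.** We describe $S$ by inequalities each of which bounds a single value of $p\in P_{m+1,N-1}$. The matrix $M$ will be stored in the positions of the nodes on the lines $t=1,\dots,N$.

Let $\omega(s)=\prod_{a=1}^{m+1}(1+s/(2a))$. Let $\mu_1,\dots,\mu_N$ be polynomials of degree at most $m+1$ with $\mu_l(0)=0$, to be chosen below. At the points $-1,-3,\dots,-2m-3$ the polynomial $\omega$ takes nonzero values of alternating signs. Choose $\eta>0$ so that $\eta|\mu_l|<|\omega|$ at these points for all $l$. Then
$$\omega_l=\omega+\eta\mu_l$$
has $m+1$ distinct negative roots $r_{al}$. Since $\omega_l(0)=1$, it is positive for $s\ge0$.

By interpolation at $0$ and at these roots, we can write uniquely
$$(-1)^{l-1}\binom Nl\,p(s,l)=\omega_l(s)\Big(\xi_l+\sum_{a=1}^{m+1}\frac{u_{al}\,s}{s-r_{al}}\Big),\qquad 1\le l\le N. \tag{15}$$
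Here $\xi_l$ is a nonzero multiple of $p(0,l)$, and $u_{al}$ is a nonzero multiple of $p(r_{al},l)$. Together they are coordinates on $P_{m+1,N-1}$.

The $N$-th difference of $p$ in $t$ vanishes, so the left sides of (15) add up to $p(s,0)$. Hence $p(0,0)=\sum\xi_l$, and for $1\le i\le m+1$
$$p(i,0)=\omega(i)\,p(0,0)+\eta E_i+U_i,\qquad E_i=\sum_l\mu_l(i)\xi_l, \tag{16}$$
where $U_i$ is a combination of all the $u_{al}$ with positive coefficients.

The $\xi_l$ are coordinates for the polynomial $p(0,t)$. We shall also use other coordinates for it. Put $\Pi(t)=\prod_{k=1}^{N-n}(1+t/k)$ and
$$x_j=(-1)^{j-1}\binom nj\frac{p(0,j)}{\Pi(j)}\quad(1\le j\le n),\qquad v_k=p(0,-k)\quad(1\le k\le N-n).$$
If $v=0$, then $p(0,t)/\Pi(t)$ is a polynomial of degree less than $n$, so $\sum x_j=p(0,0)$.

We want to choose the $\mu_l$ so that
$$E_i=(Mx)_i\ \text{ for } i\le m \text{ whenever } v=0,\qquad E_{m+1}=\sum_k\kappa_kv_k\ \text{ with all }\kappa_k\ne0. \tag{17}$$

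If $N=n$, there are no $v_k$, and $x=\xi$. We define $\mu_j$ by the conditions $\mu_j(0)=\mu_j(m+1)=0$ and $\mu_j(i)=M_{ij}$ for $1\le i\le m$. Then (17) holds.

If $N=(m+1)(n+1)$, split $\{1,\dots,N\}$ into blocks $I_1,\dots,I_{m+1}$ of size $n+1$. For $l\in I_a$ take
$$\mu_l(s)=\gamma_l\,\frac{s\,\omega(s)}{s+2a},$$
with numbers $\gamma_l$ to be determined. The roots of $\omega_l$ are those of $\omega$, except that $-2a$ is replaced by $-2a/(1+\eta\gamma_l)$. So no root finding is needed. We have
$$E_i=i\,\omega(i)\sum_{a=1}^{m+1}\frac{Y_a}{i+2a},\qquad Y_a=\sum_{l\in I_a}\gamma_l\xi_l .$$
The Cauchy matrix $(1/(i+2a))$ is invertible. When $v=0$, any $n$ of the $\xi_l$ form a basis of the linear forms in $x$, so each $Y_a$ can be made any such form. Thus, by solving linear equations, we can arrange that $E_i=(Mx)_i$ for $i\le m$ and $E_{m+1}=0$ whenever $v=0$. Then $E_{m+1}=\sum\kappa_kv_k$ for some numbers $\kappa_k$.

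To make these numbers nonzero, take a nontrivial combination $D$ of the $n+1$ forms $\xi_l$, $l\in I_1$, that vanishes when $v=0$. Write $D=\sum d_kv_k$. No $d_k$ is zero, for otherwise the values of polynomials of degree less than $N$ at some $N$ distinct points would satisfy a nontrivial relation. Adding a large multiple of $D$ to $Y_1$ makes all $\kappa_k$ nonzero and changes nothing when $v=0$. So (17) holds in this case too.

Now consider the system
$$x_j\ge0,\quad \kappa_kv_k\ge0,\quad u_{al}\ge0,\quad p(0,0)\ge1,\quad p(i,0)\le\omega(i)\ \ (1\le i\le m+1). \tag{18}$$
By (16) and (17), its last inequality reads
$$\omega(m+1)\big(p(0,0)-1\big)+\eta\sum_k\kappa_kv_k+U_{m+1}\le0 .$$
All the terms are nonnegative, so $p(0,0)=1$, $v=0$ and $u=0$. Then $\sum x_j=1$, and the remaining inequalities say that $x\ge0$ and $Mx\le0$. Conversely, any $x\in S$ with $u=0$, $v=0$ satisfies (18). So $p\mapsto x$ maps the solutions of (18) bijectively onto $S$.

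Each inequality in (18) can be written as $\sigma_z(p(z)-b_z)\ge0$ with $\sigma_z=\pm1$. The nodes $z$ are the distinct points $(0,j)$, $(0,-k)$, $(r_{al},l)$, and $(i,0)$ with $0\le i\le m+1$. Their number is
$$N+(m+1)N+m+2=(m+2)(N+1).$$

Finally, as in Vaserstein (2006a), we add a constant to turn one-sided bounds into bounds on absolute values. Let $K$ be the largest value of $|p(z)-b_z|$ over all nodes and over the $n$ polynomials for which $u=0$, $v=0$ and $x$ is a standard basis vector. By convexity, $|p(z)-b_z|\le K$ for every solution of (18). Put $y_z=b_z+\sigma_zK$. Then
$$|p(z)-y_z|\le K\iff0\le\sigma_z(p(z)-b_z)\le2K .$$
So the objective in (1) is at most $K$ exactly on the solutions of (18). There it equals $K$, because $p(0,0)=1$. Since $S$ is nonempty, these solutions are precisely the best approximations. ∎

&nbsp;

**Proof of Theorem 3.** We count algebraically independent parameters, as Fiorini, Rothvoß and Tiwary (2012) do for extensions of generic polygons.

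Put $F=2k+2$. Take a polytope in $\mathbb R^k$ with $F$ facets and with $0$ in its interior, for example a cube with two corners cut off. After a small perturbation we get a polytope $Q$ with $F$ facets $\langle a_i,\cdot\rangle=1$, where the $Fk$ coordinates of the $a_i$ are algebraically independent over $\mathbb Q$.

Place an affine copy of $Q$ inside the simplex of probability vectors in $\mathbb R^{k+1}$. It is cut out of the simplex by $Ax\le0$, where $A$ has $F$ rows and $Ax^0<0$ for some probability vector $x^0$. Consider the symmetric game of order $3k+3$ with the matrix
$$\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}.$$
A mixed strategy $(y,x)$ is optimal if and only if $Ax\le0$ and $A^Ty\ge0$. The second condition gives $y^TAx^0\ge0$, which forces $y=0$. So the optimal strategies form a copy of $Q$.

Suppose that the set $B$ of best approximations from $P_{d,e}$ is affinely isomorphic to $Q$. It is defined by upper and lower bounds on the values at the nodes. Its affine hull is defined by those bounds that hold with equality on all of $B$. So this hull is a translate of the space $W$ of all polynomials in $P_{d,e}$ that vanish on a certain set of nodes, and $\dim W=k$.

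Order the monomials first by their degree in $s$ and then by their degree in $t$. For each $b\le e$, choose, if possible, $g_b\in W$ with leading monomial $s^{h_b}t^b$ and with $h_b$ least. The polynomials $s^hg_b$ with $0\le h\le d-h_b$ lie in $W$. Their leading monomials are distinct and include all leading monomials of elements of $W$. Hence they form a basis of $W$.

In the corresponding coordinates $c_{hb}$ on the affine hull, each facet of $B$ has an equation
$$\sum_{h,b}c_{hb}\,s_0^h\,g_b(s_0,t_0)=\beta,$$
where $(s_0,t_0)$ is a node. Its coefficients lie in the field generated by $s_0$, $\beta$ and the $g_b(s_0,t_0)$, which are at most $e+3$ numbers. An affine isomorphism of $\mathbb R^k$ has $k(k+1)$ coefficients. So all coordinates of the $a_i$ lie in a field generated over $\mathbb Q$ by at most $F(e+3)+k(k+1)$ numbers. Therefore
$$Fk\le F(e+3)+k(k+1),$$
that is, $e\ge k/2-3$. Exchanging $s$ and $t$ gives $d\ge k/2-3$.

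Since $B$ is bounded, no nonzero polynomial of $P_{d,e}$ vanishes at all the nodes. So there are at least $(d+1)(e+1)\ge(k/2-2)^2$ nodes. ∎

&nbsp;

**Remark.** For a symmetric $n\times n$ game, the problem of Vaserstein (2006a) is given by $(2n+2)(n+1)$ coefficients. The problem of Theorem 2 with $N=n$ is given by its nodes and values, that is, by $3(n+1)(n+2)$ real numbers. So restricting to polynomials costs only a constant factor in the number of given reals. The version without root finding has $O(n^3)$ nodes. The reduction of Theorem 1 passes through a circuit for linear programming, and we claim only a polynomial bound for its size.

**Remark.** The proof of Theorem 1 works for any function $Z$ computable in polynomial time. So, for rational data, it is P-complete to decide whether problem (a), or problem (c), has an optimal solution with $p(0)\ge1/2$. Membership in P follows from Khachiyan's theorem. This strengthens the P-hardness of general linear programming (Dobkin, Lipton and Reiss, 1979). Unless NC = P, for none of the three problems can the value at $0$ of a best approximation be computed within $1/10$ in NC.

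**Remark.** One classical case is not covered. If the constant $T_0$ is added to the space in (a), we get real Chebyshev approximation by all polynomials of degree at most $d$. With more than $d$ nodes its solution is unique, so it cannot represent every polytope as in Theorem 2. We have not been able to decide whether Theorem 1 holds for it.

&nbsp;
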